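# SEQUENCES OF STATIONARY POLICIES AND σ-COMPACT STATE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We work with the dynamic programming problems of Strauch [14]. A system moves on a Borel set $S$ of states. At each stage an action is chosen from a Borel set $A$, a return $r$ is collected, and the next state is drawn from a law of motion $q$. The expected total return of a policy $\pi$ is $I(\pi)$, and $v^*=\sup_\pi I(\pi)$. In the *negative case* $r\le 0$. In the *positive bounded case* $r\ge0$, and both $r$ and $v^*$ are bounded. A policy *$\epsilon$-dominates* a sequence of policies if at every state its return is at least the supremum of theirs, less $\epsilon$.

Two results of [14] combine policies in the negative case. By Theorem 6.2 there, any sequence of Markov policies is $\epsilon$-dominated by a Markov policy. By Corollary 9.2, which extends the routine of Eaton and Zadeh [7], any two stationary policies are dominated by a stationary policy. Together they suggest a question:

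*Is every sequence of stationary policies $\epsilon$-dominated by a stationary policy?*

Neither proof applies. The first spreads the error over the stages, and so needs a clock. The second needs a best policy at each state. In the discounted case the answer is yes [2]. In the positive bounded case with countable $A$, the question amounts to asking whether $\epsilon$-optimal stationary policies exist.

We show that, under continuity assumptions, the answer is decided by one property of the state space. Call a problem *continuous* if $r$ is bounded and, for each fixed action, the expected return is continuous and the law of motion weakly continuous in the state. Our main result (Theorem 6.2) is that the following are equivalent for a Borel set $S$.

(a) $S$ is σ-compact.

(b) In every negative problem on $S$, each sequence of stationary policies with finite continuous returns, whose supremum is continuous, is $\epsilon$-dominated by a stationary policy for every $\epsilon>0$.

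(c) Every continuous positive bounded problem on $S$ with continuous $v^*$ has an $\epsilon$-optimal stationary policy for every $\epsilon>0$.

In particular, (b) and (c) hold in a separable Banach space exactly when its dimension is finite. No compactness of $A$ and no continuity in the action is assumed. When (a) fails, randomization and finite memory do not help.

We also show that in any negative problem, $\epsilon$-domination can fail only if the best of the first $k$ returns converges arbitrarily slowly (Section 3). Under the hypotheses of (c), the error may be taken to be $\epsilon v^*$, and there is a version for problems with optional stopping (Section 5). Finally, for problems with countably supported transitions and at most $\aleph_1$ states, the answer to our question is independent of ZFC (Section 7).

The closest earlier work is the following. For countable $S$, (c) is the bounded case of a theorem of Ornstein [12], and (b) follows from the theorem of Feinberg and Sonin [8] on near optimality within the class of stationary policies. For compact $S$, both follow quickly from Dini's theorem and [2], [14]. For general Borel $S$ in the positive case, Frid [9] obtained stationary policies that are nearly optimal almost everywhere. Dubins and Sudderth [5] and Schäl and Sudderth [13] obtained near optimality everywhere when the transitions are absolutely continuous with respect to a fixed measure. Ornstein gave an uncountable counterexample, and Blackwell and Ramakrishnan [3] a Borel one. Our positive results hold at every state and allow mutually singular transitions. We have not found (b) or (c) in the literature even for $S$ the real line.

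Ornstein's method fixes the policy on a growing set and solves the remaining problem again, a step which destroys continuity. We instead choose all our plans in advance, give the $k$th a handicap, and use at each state the plan that is best after handicaps. In the negative case this suffices. In the positive case the process may pass to later and later plans without collecting anything, and most of our work (Section 4) goes into preventing this.

As in [14], the letters P and N mark the cases in which a result holds.

**2. Definitions and notation.** A Borel set is a Borel subset of a complete separable metric space, with its relative topology. It is *σ-compact* if it is a countable union of compact sets. For $a\in A$, put
$$r_a(s)=\int r(s,a,t)\,dq(t\mid s,a),\qquad P_au(s)=\int u(t)\,dq(t\mid s,a),\qquad T_au=r_a+P_au .$$
Thus a problem is continuous if $r$ is bounded, each $r_a$ is continuous, and each $P_a$ takes bounded continuous functions to continuous functions.

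A *rule* is a measurable $f:S\to A$. The operators $P_f$ and $T_f$ are obtained by taking $a=f(s)$ at $s$, and $I(f)$ is the return of the stationary policy that always uses $f$. The operator $T_f$ is monotone and commutes with the addition of constants, and by [14, Theorem 5.1],
$$I(f)=T_fI(f)=\lim_n T_f^n0 .$$

We use Dini's theorem in this form: upper semicontinuous functions with values in $[0,\infty]$ which decrease to $0$ do so uniformly on compact sets.

**3. Switching among infinitely many policies.** In the negative case, call $(f,u)$ a *conserving pair* if $f$ is a rule, $u:S\to[-\infty,0]$ is measurable, and $T_fu\ge u$. The main example is $(f,I(f))$. The first lemma is the Eaton–Zadeh routine with handicaps.

**LEMMA 3.1.** N. *Let $(f_k,u_k)$, $k\ge1$, be conserving pairs, and let $e_k\ge0$ be constants. If $w=\sup_k(u_k-e_k)$ is attained at every state, there is a rule $f$ with $I(f)\ge w$.*

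PROOF. Put $f(s)=f_k(s)$, where $k$ is the least index attaining the supremum at $s$. Then
$$T_fw(s)\ge T_{f_k}(u_k-e_k)(s)\ge u_k(s)-e_k=w(s).$$
Since $w\le0$, we have $T_f^n0\ge T_f^nw\ge w$ for all $n$. □

Given conserving pairs $(f_k,u_k)$, put $u=\sup_ku_k$, and on $\{u>-\infty\}$ put
$$\Delta_k=u-\max_{j\le k}u_j .$$

**THEOREM 3.1.** N. *Suppose there are constants $\delta_k\to0$ such that, at each $s$ with $u(s)>-\infty$, we have $\Delta_k(s)\le\delta_k$ for infinitely many $k$. Then for every $\epsilon>0$ there is a rule $f$ with $I(f)\ge u-\epsilon$.*

PROOF. Enlarging the $\delta_k$, we may assume that they are positive and decreasing. Let $e_k=\max(\epsilon-2\delta_k,0)$, so that $e_k\uparrow\epsilon$. Where $u=-\infty$, the supremum in Lemma 3.1 is trivially attained.

At any other $s$, choose $k$ with $2\delta_k<\epsilon$ and $\Delta_k(s)\le\delta_k$. For some $j\le k$,
$$u_j(s)-e_j\ge u(s)-\delta_k-e_k=u(s)-\epsilon+\delta_k .$$
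On the other hand, $\limsup_j(u_j(s)-e_j)\le u(s)-\epsilon$. So the supremum is attained and exceeds $u(s)-\epsilon$. Apply Lemma 3.1. □

Thus any rate of convergence suffices, even with a constant depending on the state. For instance, it is enough that $\Delta_k(s)=O(1/\log\log k)$ for each $s$.

**COROLLARY 3.1.** N. *If $S$ is σ-compact, each $u_k$ is lower semicontinuous, and $u$ is finite and continuous, then for every $\epsilon>0$ there is a rule $f$ with $I(f)\ge u-\epsilon$.*

PROOF. Let compact sets $K_j$ increase to $S$. By Dini's theorem there are $k_1<k_2<\cdots$ with $\Delta_{k_j}\le1/j$ on $K_j$. Apply Theorem 3.1 with $\delta_k=1/j$ for $k_j\le k<k_{j+1}$. □

**4. Policies that stop.** In the positive case $T_fw\ge w$ does not imply $I(f)\ge w$, since $f$ may postpone collecting forever [14, Example 4.2]. We therefore need a form of Theorem 3.1 in which the policy is also made to stop.

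In this section $S$ is any measurable space. Let $P_1,P_2,\dots$ be substochastic kernels on $S$, and let $P_0=0$. Let $c_0,c_1,\dots$ be bounded non-negative measurable functions. We regard $c_i$ as the cost of action $i$, and action $0$ as stopping. Define
$$g_0=c_0,\qquad g_k=\min_{0\le i\le k}\,(c_i+P_ig_{k-1}),$$
$$\bar P=\sum_{i\ge1}2^{-i}P_i,\qquad G_k=\sum_{n\ge0}2^{-n}\bar P^{\,n}g_k .$$
The functions $g_k$ and $G_k$ are bounded and decrease with $k$. Since $\bar PG_k=2(G_k-g_k)$,
$$g_k\le G_k,\qquad P_iG_k\le2^{i+1}G_k. \tag{4.1}$$
Our hypothesis is:

(U) *$S$ is a countable union of sets on each of which $G_k\to0$ uniformly.*

**THEOREM 4.1.** *Assume (U) and let $\epsilon>0$. There is a measurable $\varphi:S\to\{0,1,2,\dots\}$ such that, with $Q(s,\cdot)=P_{\varphi(s)}(s,\cdot)$ and $c(s)=c_{\varphi(s)}(s)$,*
$$\sum_{n\ge0}Q^nc\le\epsilon\qquad\text{and}\qquad Q^n1\to0\quad\text{at every state.}$$

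We shall construct a sequence of plans. The $j$th has a finite horizon and pays a small charge at each stage, a familiar way to force stopping (see [1]). It also pays a heavy penalty at states where the later plans do badly. This penalty keeps the process from escaping through infinitely many plans.

PROOF. Assume $\epsilon\le1$. Let $K_1\subset K_2\subset\cdots$ cover $S$, with $G_k\to0$ uniformly on each.

*The constants.* Put $N_0=0$ and $\delta_0=1$. For $j=1,2,\dots$ in turn, choose $N_j>N_{j-1}$ so that
$$\gamma_1\cdots\gamma_{j-1}\,G_{N_j}\le4^{-j}\quad\text{on }K_j,$$
an empty product being $1$, and then put
$$C_j=2^{N_j+1},\qquad \delta_j=\frac{4^{-j}\delta_{j-1}}{N_j+1},\qquad \gamma_j=\frac{4^{j+1}C_j^{\,N_j+1}}{\delta_j}.$$
The $\delta_j$ decrease, and $\gamma_j\ge1$. Define
$$F_j=\sum_{m\ge j}\gamma_j\cdots\gamma_{m-1}\,G_{N_m},\qquad\text{so that}\qquad F_j=G_{N_j}+\gamma_jF_{j+1}.$$
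We have $F_j\le2\cdot4^{-j}$ on $K_j$, and hence, by the recursion, every $F_j$ is finite everywhere. By (4.1),
$$P_iF_m\le C_jF_m\qquad\text{for all } m \text{ and all } i\le N_j. \tag{4.2}$$

*The plans.* Let
$$\ell_j=\min_{0\le n\le N_j}\Big[g_n+(n+1)\delta_j+C_j^{\,n-N_j}\gamma_jF_{j+1}\Big].$$
Bounding each bracket from below by its last term, and taking $n=N_j$ for the upper bound, we get
$$4^{j+1}C_j\,\delta_j^{-1}F_{j+1}\ \le\ \ell_j\ \le\ F_j+4^{-j}\delta_{j-1}. \tag{4.3}$$
In particular, $\ell_j\le3\cdot4^{-j}$ on $K_j$.

At a state $s$, let $n$ be the least index attaining the minimum in $\ell_j$. If $n=0$, put $\varphi_j(s)=0$. Otherwise let $\varphi_j(s)$ be the least $i\le n$ with $g_n(s)=c_i(s)+P_ig_{n-1}(s)$. Then, with $i=\varphi_j(s)$,
$$\ell_j(s)\ge\delta_j+c_i(s)+P_i\ell_j(s). \tag{4.4}$$
This is clear if $n=0$. If $n\ge1$, then (4.2) gives, at $s$,
$$\ell_j\ge\delta_j+c_i+P_i\Big[g_{n-1}+n\delta_j+C_j^{\,n-1-N_j}\gamma_jF_{j+1}\Big],$$
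and the bracket is at least $\ell_j$.

*The policy.* Put $e_j=\epsilon(1-2^{-j})$. For each $s$, the numbers $\ell_j(s)+e_j$ tend to $\epsilon$ and are eventually less than $\epsilon$. Hence
$$L=\min_j(\ell_j+e_j)$$
exists, and $0\le L<\epsilon$. Let $\kappa(s)$ be the least minimizing index, and put $\varphi(s)=\varphi_{\kappa(s)}(s)$. By (4.4),
$$L\ge\delta_\kappa+c+QL. \tag{4.5}$$
Iterating,
$$\sum_{n\ge0}Q^n(\delta_\kappa+c)\le L<\epsilon. \tag{4.6}$$
This proves the first assertion.

*The process stops.* Fix $j\ge2$. We claim that
$$Q\ell_j\le2\cdot4^{-j}\delta_{j-1}\quad\text{on }\{\kappa<j\}. \tag{4.7}$$
Let $\kappa(s)=i<j$. Then $\ell_i(s)\le1$, so by (4.3) the inequality
$$F_{m+1}(s)\le4^{-m-1}\delta_m/C_m$$
holds for $m=i$. It then holds for all $m\ge i$ by induction, because $F_m(s)\le1$ implies $F_{m+1}(s)\le1/\gamma_m$. Take $m=j-1$. Since $\varphi(s)\le N_{j-1}$, (4.2) gives $QF_j(s)\le4^{-j}\delta_{j-1}$. The upper bound in (4.3) now gives (4.7).

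Consider $Z=\ell_j+2\cdot4^{-j}L$.

- On $\{\kappa<j\}$, (4.5) gives $QL\le L-\delta_{j-1}$. With (4.7), this yields $QZ\le2\cdot4^{-j}L\le Z$.
- On $\{\kappa=j\}$, (4.4) and (4.5) give $QZ\le Z$.
- On $\{\kappa>j\}$, we have $\ell_j+e_j\ge L\ge e_{j+1}$, so $Z\ge\epsilon2^{-j-1}$.

Run the chain with kernel $Q$ from $s$, setting $Z=0$ after it is killed. Stopped at its first entrance to $\{\kappa>j\}$, the process $Z$ is a non-negative supermartingale. For $s\in K_j$, the probability of such an entrance is therefore at most
$$\frac{Z(s)}{\epsilon2^{-j-1}}\le\frac{10\cdot2^{-j}}{\epsilon}.$$
Letting $j\to\infty$, we see that $\kappa$ is bounded along almost every path. By (4.6), the sum of $\delta_\kappa$ along the path is almost surely finite. A path with both properties has finite length. Hence $Q^n1(s)\to0$. □

**5. σ-compact state spaces are enough.** We return to dynamic programming, with $r$ bounded. Let $u$ be a bounded measurable terminal return, and let $f_1,f_2,\dots$ be rules. Write $T_i$ and $P_i$ for $T_{f_i}$ and $P_{f_i}$, and put
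$$w_0=u,\qquad w_k=\max(u,\,T_1w_{k-1},\dots,T_kw_{k-1}).$$
The $w_k$ increase to a limit $w$, which we assume bounded. By monotone convergence, $w\ge T_iw$ for all $i$. We may thus apply Section 4 with the costs
$$c_0=w-u,\qquad c_i=w-T_iw. \tag{5.1}$$
By induction $g_k=w-w_k$. So $g_k\downarrow0$, and $G_k\downarrow0$ by dominated convergence.

Suppose now that the problem and $u$ are continuous. Put
$$V_0=u,\qquad V_n=\max\big(u,\ \sup_aT_aV_{n-1}\big),\qquad V=\lim_nV_n .$$
Each $V_n$ is bounded and lower semicontinuous. The function $V$ is the optimal return when we may stop at any bounded stopping time and collect $u$.

**LEMMA 5.1.** P, N. *Suppose $S$ is σ-compact, the problem is continuous, and $u$ and $V$ are bounded and continuous. Then there are constant rules $f_i\equiv a_i$ for which the $w_k$ are continuous, $w=V$, and (U) holds.*

PROOF. On a separable metric space, the supremum of a family of lower semicontinuous functions is the supremum of a countable subfamily. So there are actions $a_1,a_2,\dots$ with $\sup_aT_aV_n=\sup_iT_{a_i}V_n$ for every $n$. Clearly $w_k\le V_k$. From $w\ge u$ and $w\ge T_iw$, induction gives $w\ge V_n$ for all $n$. Hence $w=V$.

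The $w_k$ are continuous by induction, and so are the $g_k=V-w_k$. The series defining $\bar Pg$, for bounded $g$, and the series defining $G_k$ converge uniformly. So the $G_k$ are continuous, and Dini's theorem gives (U). □

**THEOREM 5.1.** P, N. *Under the hypotheses of Lemma 5.1, for every $\epsilon>0$ there are a rule $f$ and a Borel set $B$ with the following property. From every initial state, the process governed by $f$ reaches $B$ almost surely, and stopping at the first state in $B$ gives an expected total return, including the terminal return, of at least $V-\epsilon$.*

PROOF. Take $\varphi$ from Theorem 4.1 for the costs (5.1). Let $B=\{\varphi=0\}$. Put $f=a_\varphi$ off $B$ and $f=a_1$ on $B$. Then $Q^n1$ is the probability that the first $n$ states all lie outside $B$, so $B$ is reached almost surely.

Let $J_n$ be the expected return when we also stop after $n$ stages at the latest. Then $J_0=u$ and $V-J_n=c+Q(V-J_{n-1})$, whence
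$$V-J_n\le\epsilon+Q^n(V-u).$$
Let $n\to\infty$, using monotone convergence for the running returns and bounded convergence for the terminal return. □

In the positive case we take $u=0$, and we can make the error proportional to the optimal return. We use Doob's $h$-transform, which serves the same purpose for countable $S$ in [11].

**LEMMA 5.2.** P. *Let $u=0$, and suppose (U) holds for the costs (5.1). Then for every $\epsilon>0$ there is a rule $f$ with $I(f)\ge(1-\epsilon)w$.*

PROOF. Since $r\ge0$, we have $P_iw\le w$. On $S'=\{w>0\}$ define substochastic kernels and costs by
$$P_i'h=P_i(wh)/w,\qquad c_i'=c_i/w\in[0,1],$$
where $wh$ is taken to be $0$ off $S'$. The functions $\bar P^{\,n}g_k$ lie between $0$ and $w$, so they vanish off $S'$. It follows that the primed system has $g_k'=g_k/w$ and $G_k'=G_k/w$. Intersecting the sets in (U) with the sets $\{w\ge1/j\}$ shows that it satisfies (U).

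Let $\varphi$, $Q'$ and $c'$ be given by Theorem 4.1 for this system. Put $f=f_\varphi$ where $\varphi\ge1$, and $f=f_1$ at all other states. Since $T_fw\le w$, the function $d=w-I(f)$ satisfies $0\le d\le w$. Where $\varphi=i\ge1$ we have $d=c_i+P_id$, and where $\varphi=0$ we have $d\le w=c_0$. Hence on $S'$,
$$d/w\le c'+Q'(d/w).$$
Iterating gives $d/w\le\epsilon+Q'^{\,n}1$, and the last term tends to $0$. Off $S'$ there is nothing to prove. □

**THEOREM 5.2.** P. *If $S$ is σ-compact, the problem is continuous, and $v^*$ is continuous, then for every $\epsilon>0$ there is a rule $f$ with $I(f)\ge(1-\epsilon)v^*$.*

PROOF. Take $u=0$. By backward induction, the $n$-stage return of any policy is at most $V_n$, so $v^*\le V$. The first paragraph of the proof of Lemma 5.1 gives $V=\lim w_k$, and each $w_k$ is the $k$-stage return of a Markov policy. Thus $V=v^*$. Apply Lemmas 5.1 and 5.2. □

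In the negative case, Lemma 5.1 supplies pairs to which Corollary 3.1 applies.

**COROLLARY 5.1.** N. *Suppose the hypotheses of Lemma 5.1 hold with $u=I(f_0)$ for some rule $f_0$. Then for every $\epsilon>0$ there is a rule $f$ with $I(f)\ge V-\epsilon$.*

PROOF. Where $w_k=u$, we have $w_k=T_{f_0}u\le T_{f_0}w_k$. At any other state, $w_k=T_iw_{k-1}\le T_iw_k$ for some $i\le k$. So each $w_k$ forms a conserving pair with some rule. Apply Corollary 3.1. □

**6. The remaining state spaces.** We first give one example, and then place it inside every Borel set that is not σ-compact. The diagonal step follows the idea of Ornstein's example [12]. A Borel example in the positive case is due to [3]. We need continuity as well, and a negative version.

**EXAMPLE 6.1.** Let $A=\{1,2,\dots\}$. Consider the functions $x$ from the non-empty finite words over $A$ to $\{0,1,2,\dots\}$, with the product topology. For a word $\alpha$, possibly empty, define $x^\alpha(\beta)=x(\alpha\beta)$. Write $k^n$ for the word consisting of $n$ letters $k$. If $m$ is the least positive integer with $x(k^m)=0$, put
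$$J_k(x)=\sum_{1\le n<m}1/x(k^n).$$
If there is no such $m$, put $J_k(x)=\infty$. The set $\{J_k<\infty\}$ is open, and $J_k$ is locally constant on it.

Let $X$ be the set of $x$ such that, for every $\alpha$,
$$J_k(x^\alpha)<\infty\ \text{ for all }k,\qquad \liminf_kJ_k(x^\alpha)=0 .$$
This is a $G_\delta$ set. It contains $x\equiv0$ and is closed under the maps $x\mapsto x^\alpha$. Adjoin an isolated absorbing state $t$, at which the return is $0$. Then $E=X\cup\{t\}$ is a zero-dimensional Polish space. We define two problems on $E$ by describing the effect of action $a$ at $x\in X$.

N. If $x(a)=0$, we receive $0$ and move to $t$. Otherwise we receive $-1/x(a)$ and move to $x^a$.

P. If $x(a)=0$, we receive $1$ and move to $t$. Otherwise we receive $0$, and we move to $x^a$ with probability $e^{-1/x(a)}$ and to $t$ with the remaining probability.

Both problems are continuous. On $X$, the constant rule $k$ has return $-J_k$ in the first and $e^{-J_k}$ in the second. These returns are continuous. Their supremum is the optimal return $v$, which is $0$ in the first problem and the indicator of $X$ in the second.

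A *finite-memory policy* has finitely many modes. At each stage it draws an action and a new mode, with probabilities depending only on the current state and mode. Stationary policies, randomized or not, are special cases. In this section $A$ is countable and all transitions have finite support, so we need not require these policies to be measurable.

**LEMMA 6.1.** P, N. *Fix a finite-memory policy in Example 6.1, and let $h(x)$ be its largest return from $x$ over all initial modes. Then $\inf_Xh=-\infty$ in the negative problem, and $\inf_Xh=0$ in the positive problem.*

PROOF. Let $\mu=\inf_Xh$. In the negative problem, suppose $\mu>-\infty$, and choose $y_n\in X$ with
$$h(y_n)<\mu+1/n .$$
Choose $k_1<k_2<\cdots$ with $J_{k_n}(y_n)<1/n$. Put $n(a)=n$ if $a=k_n$, and $n(a)=1$ for all other $a$. Define $x$ by
$$x(a)=n(a),\qquad x^a=y_{n(a)}\qquad(a\in A).$$
Then $J_a(x)=1/n(a)+J_a(y_{n(a)})$ is finite, and $J_{k_n}(x)<2/n$. For non-empty $\alpha$, the conditions on $x^\alpha$ are inherited from the $y_n$. So $x\in X$.

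Whichever action $a$ and new mode are drawn at $x$, the total return is at most $-1/n(a)+h(y_{n(a)})<\mu$. Thus the return from $x$ is less than $\mu$ in each of the finitely many modes. This gives $h(x)<\mu$, a contradiction.

In the positive problem, suppose $\mu>0$. Choose $y_n$ with $h(y_n)<\mu e^{1/n}$, and form $x$ in the same way. Every action at $x$ yields at most $e^{-1/n(a)}h(y_{n(a)})<\mu$, again a contradiction. □

We need three classical facts.

(i) Every zero-dimensional Polish space is homeomorphic to a closed subset of the Baire space $\mathbb N^{\mathbb N}$ [10, Theorem 7.8].

(ii) A Borel set that is not σ-compact has a relatively closed subset homeomorphic to $\mathbb N^{\mathbb N}$. This is Hurewicz's theorem [10, Theorem 21.18], applied after embedding the set in the Hilbert cube.

(iii) Let $E$ be a non-empty closed subset of a metric space $S$. There are finitely supported probabilities $\rho_s$ on $E$, $s\in S$, such that $\rho_s=\delta(s)$, the point mass, for $s\in E$, and $\rho h(s)=\int h\,d\rho_s$ is continuous on $S$ for every continuous real $h$ on $E$. This is Dugundji's extension theorem [6], applied to $y\mapsto\delta(y)$, with the finitely supported signed measures given the weak topology induced by these $h$.

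**THEOREM 6.1.** P, N. *Let $S$ be a Borel set that is not σ-compact. In each of the two cases there is a continuous problem on $S$, with countable $A$, in which the constant rules have finite continuous returns, the supremum of these returns is $v^*$, and $v^*$ is continuous. Moreover:*

N. *$v^*=0$, but every finite-memory policy has a return that is unbounded below.*

P. *Every finite-memory policy has returns arbitrarily close to $0$ at states where $v^*=1$.*

PROOF. By (i) and (ii), we may regard the space $E$ of Example 6.1 as a closed subset of $S$. Take $\rho$ from (iii), and put
$$\theta_a(s)=\max\big(0,\ 1-a\operatorname{dist}(s,E)\big).$$
Extend the problem from $E$ to $S$ by
$$q(\cdot\mid s,a)=\theta_a(s)\int q(\cdot\mid y,a)\,d\rho_s(y)+(1-\theta_a(s))\,\delta(t),$$
$$r(s,a,s')=\theta_a(s)\,\rho r_a(s)+(1-\theta_a(s))\,\rho v(s).$$
The extended problem is continuous and agrees with the old one on $E$. After one stage the system is always in $E$.

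If $I_k$ is the return of the constant rule $k$ on $E$, its return on $S$ is
$$\theta_k\,\rho I_k+(1-\theta_k)\,\rho v .$$
This is continuous, and at each $s\notin E$ it equals $\rho v(s)$ for large $k$. No policy earns more than $\rho v$, because $T_av\le v$ on $E$. Hence $v^*=\rho v$, which is continuous and is the supremum of the returns of the constant rules. The last assertions follow from Lemma 6.1. □

**THEOREM 6.2.** P, N. *For a non-empty Borel set $S$, statements* (a), (b) *and* (c) *of Section 1 are equivalent.*

PROOF. If (a) holds, Corollary 3.1 with $u_k=I(f_k)$ gives (b). Theorem 5.2 gives (c), since $v^*$ is bounded. If (a) fails, Theorem 6.1 shows that (b) and (c) both fail. □

The continuity of $v^*$ cannot be omitted from (c), even for compact $S$. In the positive problem of Example 6.1, allow the value $x(\alpha)=\infty$, with $1/\infty=0$, and take as states all such functions $x$ together with $t$. This is a continuous problem on a compact metric space, and Lemma 6.1 still applies to its subset $X$.

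**7. Additional results and comments.** We can say exactly which handicaps make the Eaton–Zadeh routine valid for infinitely many policies with no further hypothesis.

**THEOREM 7.1.** N. *For constants $e_k\ge0$, the following are equivalent.*

(a) *In every negative problem, for any rules $f_1,f_2,\dots$, there is a rule $f$ with $I(f)\ge\sup_k(I(f_k)-e_k)$.*

(b) *$e_k\to\infty$.*

PROOF. Under (b) the terms $I(f_k)-e_k$ tend to $-\infty$, so the supremum is attained and Lemma 3.1 applies. If (b) fails, then $e_k\le M$ for some $M$ and infinitely many $k$. List the constant rules of Example 6.1 along these indices, and choose the other $f_k$ arbitrarily. Then (a) would give $I(f)\ge-M$, contrary to Lemma 6.1. □

For Markov policies, by contrast, any constant positive handicap is enough [14, Theorem 6.2].

Finally we drop the topology. Call a problem *discrete* if $S$ and $A$ are arbitrary sets, every $q(\cdot\mid s,a)$ has countable support, and every function from $S$ to $A$ counts as a rule. This is Ornstein's setting. Lemma 3.1, Theorems 3.1 and 4.1, and Lemma 5.2 hold here, with all subsets of $S$ measurable.

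Let $\mathfrak b$ be the least size of a subset of $\mathbb N^{\mathbb N}$ that is unbounded under eventual domination, and $\mathfrak d$ the least size of a cofinal one. Both are uncountable, and under Martin's axiom both equal $2^{\aleph_0}$; see [4].

**THEOREM 7.2.** *Consider a discrete problem, and let $\epsilon>0$.*

N. *If $S$ has fewer than $\mathfrak d$ elements, every sequence of stationary policies is $\epsilon$-dominated by a stationary policy.*

P. *If $S$ has fewer than $\mathfrak b$ elements, there is a rule $f$ with $I(f)\ge(1-\epsilon)v^*$.*

*For each of the two conclusions, the assertion that it holds in all discrete problems of that case with at most $\aleph_1$ states, for all $\epsilon$, is independent of ZFC (if ZFC is consistent).*

PROOF. N. Take $u_k=I(f_k)$. For $s$ with $u(s)>-\infty$, let $h_s(j)$ be the least $k$ with $\Delta_k(s)\le1/j$. The $h_s$ are not cofinal. So there are $k_1<k_2<\cdots$ such that, for each $s$, we have $k_j\ge h_s(j)$ for infinitely many $j$. Apply Theorem 3.1 with $\delta_k=1/j$ for $k_j\le k<k_{j+1}$.

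P. Take $u=0$. At each $s$ choose actions $f_1(s),f_2(s),\dots$ with $\sup_aT_aV_n(s)=\sup_iT_iV_n(s)$ for all $n$. As in Section 5, $w=V=v^*$ and $G_k\downarrow0$. Let $h_s(j)$ be the least $k$ with $G_k(s)\le1/j$. Some $h$ eventually dominates every $h_s$. The sets
$$K_m=\{s: h_s(j)\le h(j)\text{ for all }j\ge m\}$$
cover $S$, and $G_k\to0$ uniformly on each. Apply Lemma 5.2.

Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, both conclusions therefore hold for $\aleph_1$ states. Under the continuum hypothesis both fail, because the problems of Example 6.1 are discrete and have at most $2^{\aleph_0}$ states. □

The least number of states in a discrete counterexample thus lies between $\mathfrak d$ and $2^{\aleph_0}$ in the negative case, and between $\mathfrak b$ and $2^{\aleph_0}$ in the positive case. We have not determined either number in ZFC.
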